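# A One-Counter Proof of Convergence for Anytime Backtrack Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—LSE-backtrack, due to Kunne, Maggi, Cohen and Xu, locates the peak of a noisy unimodal function by shrinking and expanding a search interval. Their main theorem says that after $3n$ iterations, with probability at least $1-2^{-n}$, the interval and the peak fit in a window of length $\varphi^{-n}$, where $\varphi$ is the golden ratio. We give an elementary proof with the same constants. A single integer counter shows that, apart from mistakes, *every expansion is paid for by three shrinks*. One telescoping sum then replaces the infinite Markov chain of the original argument. The only outside result used is Hoeffding's inequality.**

***Index Terms*—unimodal bandits, golden section search, backtracking, amortized analysis**

## I. Introduction

A unimodal function can be maximized by comparing a few of its values and discarding part of its domain. If the values are noisy, a comparison may discard the maximizer $x^*$. An algorithm that runs indefinitely at a fixed confidence level must be able to repair such mistakes. LSE-backtrack [1] does so by also sampling outside its search interval, and expanding the interval when an outside arm looks best. Its analysis comes down to bounding the time lost to these expansions.

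**Main contributions.** We prove the main result of [1], Theorem 2 there, from a deterministic inequality. After $t$ iterations, of which $K_t$ are mistakes, the smallest interval containing both the search interval and $x^*$ has length

$$h_t\le \varphi^{-t/2+5K_t}. \tag{1}$$

The proof *i)* needs no Markov chain, $\varepsilon$-optimal arms, PAC theorem or Stirling estimate, *ii)* covers arms clipped at the boundary of the domain, and *iii)* avoids a recovery claim in the original argument that fails in general.

**Paper organization.** Section II fixes the model and Section III reviews earlier work. Section IV states the algorithm and the theorem, and Section V concludes. The proof is in the Appendix.

## II. The model

The arms are the points of $[0,1]$. Sampling arm $x$ returns a reward in $[0,1]$, drawn independently of the past from a distribution with mean $f(x)$.

The reward range is left implicit in [1], whose proof invokes the bound of [2] for such rewards. Some normalization is necessary, because the sample sizes do not depend on the noise level. Our proof applies unchanged to sub-Gaussian rewards with variance proxy $1/4$.

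**Assumption 1 (unimodality).** *For some $x^*\in[0,1]$, the function $f$ increases on $[0,x^*]$ and decreases on $[x^*,1]$.*

**Assumption 2.** *For some $C_L>0$, we have $|f(x)-f(y)|\ge C_L|x-y|$ whenever $x,y$ both lie in $[0,x^*]$ or both lie in $[x^*,1]$.*

**Problem.** *Show that the search interval of LSE-backtrack approaches $x^*$ geometrically, with exponentially small failure probability.*

## III. Related works

Golden section search is due to Kiefer [3]. Yu and Mannor [4] adapted it to bandits as Line Search Elimination (LSE), and Kunne et al. [1] added the expansions.

Backtracking against noise appears in the binary search of Feige, Raghavan, Peleg and Upfal [5]. Vakili, Salgia and Zhao [6] prove geometric convergence for a similar walk driven by noisy gradients. These walks take place on a tree, where every correct move is a step towards the target.

The only earlier argument we know for the present theorem is the one in [1], which follows the same pattern. It describes the algorithm by a Markov chain on pairs consisting of the interval length and the number of expansions needed to reach an $\varepsilon$-optimal arm. It then asserts that $k$ wrong decisions cost at most $2k$ iterations. However, choosing the truly best sampled arm can shrink an interval that is far from $x^*$. Appendix B shows that a single mistake can halve the speed of the search for arbitrarily long.

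We keep from [1] the final union bound over sets of mistaken iterations. Our counter is an instance of the potential method of amortized analysis [7].

## IV. LSE-backtrack

### A. Algorithm description

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi=1+\varphi^{-1}$ and $\varphi^{-1}+\varphi^{-2}=1$.

**Algorithm 1 (LSE-backtrack [1]).** Start from $I_0=[0,1]$. At iteration $t\ge1$, write $I_{t-1}=[x^L,x^H]$ and $\ell=x^H-x^L$, and set

$$x^A=x^L+\ell/\varphi^2,\qquad x^B=x^L+\ell/\varphi,$$

$$x^{LL}=\max(x^L-\ell/\varphi,\,0),\qquad x^{HH}=\min(x^H+\ell/\varphi,\,1).$$

Draw $N(t)$ fresh samples from each of $x^{LL},x^L,x^A,x^B,x^H,x^{HH}$. The *winner* is an arm with the highest sample mean, with ties broken arbitrarily. It determines the move:

| Winner | Move | $I_t$ |
|---|---|---|
| $x^{LL}$ | expansion | $[x^{LL},x^H]$ |
| $x^L$ or $x^A$ | shrink | $[x^L,x^B]$ |
| $x^B$ or $x^H$ | shrink | $[x^A,x^H]$ |
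| $x^{HH}$ | expansion | $[x^L,x^{HH}]$ |

When $x^{LL}=x^L=0$, this point counts only as $x^L$, and likewise at $1$. This reading of [1] is needed: otherwise, on the noiseless function $1-x$, the algorithm would "expand" $[0,1]$ to itself forever.

### B. High probability bounds

Let $h_t$ be the length of the smallest interval containing $I_t$ and $x^*$.

**Theorem 1.** *Under Assumptions 1 and 2, run LSE-backtrack with $0<\delta\le0.074$, $\varepsilon(t)=C_L/\varphi^{t+3}$ and $N(t)=\lceil\varepsilon(t)^{-2}\log(8/\delta)\rceil$. Then, for every $t\ge1$,*

$$\Pr\big(h_t\le\varphi^{-t/3}\big)\ge1-2^{-t/3}.$$

For $t=3n$ this is Theorem 2 of [1]: with probability at least $1-2^{-n}$, the search interval has length at most $\varphi^{-n}$ and lies with $x^*$ in an interval of length $\varphi^{-n}$.

**Convergence.** Every arm sampled at iteration $t+1$ is within $\varphi h_t$ of $x^*$. The Borel–Cantelli lemma therefore gives the following.

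**Corollary 1.1.** *The sampled arms converge to $x^*$ almost surely, and hence in probability.*

**Why three shrinks.** Suppose that the interval misses $x^*$, and consider the ratio $h/\ell$. A correct shrink multiplies $h/\ell-1$ by $\varphi$ and leaves $h/\ell\le2$. A correct expansion either reaches $x^*$ or divides $h/\ell$ by $\varphi$. Since $2/\varphi=1+\varphi^{-3}$, such a division undoes the effect of three shrinks. The counter in Appendix A records this exchange.

## V. Conclusion

The guarantee for LSE-backtrack follows from two facts: mistakes are rare, and otherwise each expansion is paid for by three shrinks. The second fact gives the rate $\varphi^{-t/2}$ in (1). The margin between this rate and $\varphi^{-t/3}$ absorbs the mistakes.

## VI. Appendix

### A. Proof of Theorem 1

A shrink divides the length by $\varphi$, and an expansion multiplies it by a factor in $[1,\varphi]$. Thus $\ell\ge\varphi^{1-t}$ at the start of iteration $t$.

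Clipping can bring two arms very close together. Call the left endpoint $x^L$ of $I_{t-1}$ *tight* if $0<x^L<\varphi^{-t-1}$. In that case $x^{LL}=0$, and we call $x^{LL}$ and $x^L$ *twins*. Make the symmetric definitions on the right. The gaps between consecutive arms at iteration $t$ are

$$\min(\ell/\varphi,\,x^L),\quad \ell/\varphi^2,\quad \ell/\varphi^3,\quad \ell/\varphi^2,\quad \min(\ell/\varphi,\,1-x^H).$$

Hence $x^B-x^A\ge\varphi^{-t-2}$, and every other pair of distinct arms, except twins, is at least $\varphi^{-t-1}$ apart.

An iteration with winner $x$ is a *mistake* if some sampled arm $y\ne x$, not a twin of $x$, lies in the closed segment joining $x$ to $x^*$.

**Lemma 1.** *Conditionally on the past, each iteration is a mistake with probability less than $10^{-5}$.*

*Proof.* Hoeffding's inequality [8] states that a sum $Z$ of $k$ independent variables, each confined to an interval of length one, satisfies $\Pr(Z-\mathbb EZ\ge u)\le e^{-2u^2/k}$ for $u\ge0$.

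If $y$ lies between $x$ and $x^*$, then $f(y)-f(x)\ge C_L|x-y|$. Apply the inequality to the difference of the two sample sums, with $k=2N(t)$. The probability that the sample mean of $x$ is at least that of $y$ is at most

$$e^{-N(t)C_L^2|x-y|^2}\le(\delta/8)^{(\varphi^{t+3}|x-y|)^2}.$$

There are at most $15$ pairs, and $\delta/8<1/100$. By the gap bounds, a mistake has probability at most $100^{-\varphi^2}+14\cdot100^{-\varphi^4}<10^{-5}$. □

**The counter.** Define an increasing sequence by

$$m_0=1,\qquad m_1=1+\varphi^{-3},\qquad m_2=1+\varphi^{-2},\qquad m_{j+3}=\varphi m_j.$$

Then $m_3=1+\varphi^{-1}$ and $m_4=2$, so

$$m_{j+1}-1=\varphi(m_j-1)\qquad\text{for } j=1,2,3. \tag{2}$$

Also $m_j\le\varphi^{j/2}$, by inspection for $j\le2$ and then by induction.

Consider a search interval of length $\ell$ at distance $d$ from $x^*$, so that $h=\ell+d$. Its *rank* is the least $j$ with $h/\ell\le m_j$. The rank is zero exactly when the interval contains $x^*$. Put

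$$G=\begin{cases}3\times(\text{number of tight endpoints})&\text{if } j=0,\\ j+8&\text{if } j\ge1.\end{cases}$$

Thus $j\le G\le j+8$. Moreover $G\le6$ in the first case and $G\ge9$ in the second.

**Lemma 2.** *If an iteration is not a mistake, the change in $G$ is at most $+1$ for a shrink and at most $-3$ for an expansion. If it is a mistake, these bounds hold with $10$ added.*

*Proof.* Primes denote values after the iteration.

Any shrink has $h'\le h$ and $\ell'=\ell/\varphi$. So $j'\le j+3$ and $G'\le G+11$. Any expansion has $d'/\ell'\le d/\ell$. So $j'\le j$ and $G'\le\max(G,6)\le G+7$. This settles mistakes.

Now suppose that iteration $t$ is not a mistake. By symmetry, let the winner be $x^{LL}$, $x^L$ or $x^A$. Then $x^*<x^B$, since $x^B$ has no twin. An endpoint that does not move cannot become tight, because the threshold decreases with $t$.

*Shrink to $[x^L,x^B]$.*

- If $x^*\ge x^L$, both intervals contain $x^*$. The new endpoint is not tight, since $1-x^B\ge\ell/\varphi^2\ge\varphi^{-t-1}$. So $G'\le G$.
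- If $x^*<x^L$, then $d\le\ell/\varphi$. Indeed, otherwise $x^{LL}>x^*\ge0$ would have no twin and would witness a mistake. Hence $1\le j\le3$. The shrink multiplies $h/\ell-1=d/\ell$ by $\varphi$, so (2) gives $j'\le j+1$ and $G'\le G+1$.

*Expansion to $[x^{LL},x^H]$.*

- If $x^*\ge x^L$, both intervals contain $x^*$, and $x^L$ must be the winner's twin. This tight endpoint is replaced by $0$, which is not tight. So $G'\le G-3$.
- If $x^{LL}\le x^*<x^L$, then $G\ge9$ and $G'\le6$.
- If $x^*<x^{LL}$, then $x^{LL}$ is not clipped, so $\ell'=\varphi\ell$ and $h'=h>\ell'$. Hence $1\le j'\le j-3$ and $G'\le G-3$. □

*Proof of Theorem 1.* Let the first $t$ iterations consist of $S$ shrinks and $E$ expansions, and let $K_t$ of them be mistakes. The counter starts at $0$, so by Lemma 2 it ends at a value $G_t\le S-3E+10K_t$. The length of $I_t$ is at most $\varphi^{E-S}$ and its rank is at most $G_t$. Therefore

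$$h_t\le\varphi^{E-S}\,\varphi^{G_t/2}\le\varphi^{-(S+E)/2+5K_t}=\varphi^{-t/2+5K_t},$$

which is (1).

Consequently, $h_t>\varphi^{-t/3}$ requires at least $k=\lceil t/30\rceil$ mistakes. By Lemma 1 and successive conditioning, any $k$ specified iterations are all mistakes with probability at most $10^{-5k}$. Since $\binom tk\le(et/k)^k\le(30e)^k$,

$$\Pr\big(h_t>\varphi^{-t/3}\big)\le(30e\cdot10^{-5})^k\le2^{-10k}\le2^{-t/3}.\qquad\square$$

### B. The exponent 1/2 in (1) is sharp

This example is not needed for the proof. Fix $k\ge1$ and $0<x^*\le\varphi^{-2k-2}$. Take Bernoulli rewards whose mean is the triangle function with $f(0)=f(1)=0$ and $f(x^*)=1$. Suppose that iteration 1 wrongly shrinks to $[\varphi^{-2},1]$, and that each of the next $4k$ winners is the sampled arm with the largest true mean.

Whenever $x^*\le c\varphi^{-4}$, such winners produce the four moves

$$c[\varphi^{-2},1]\to c[\varphi^{-2},2\varphi^{-2}]\to c[\varphi^{-4},2\varphi^{-2}]\to c[\varphi^{-4},\varphi^{-4}+\varphi^{-2}]\to c\varphi^{-2}[\varphi^{-2},1].$$

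In the second move, $x^{LL}=c\varphi^{-4}$ wins. In the other three, $x^{LL}=0$ and $x^L$ wins.

Repeating this cycle $k$ times shows that $I_{4k+1}$ has length $\varphi^{-2k-1}$, although only one mistake was made. So the delay caused by one mistake has no uniform bound, and the exponent $1/2$ in (1) cannot be increased.

## References

[1] S. Kunne, L. Maggi, J. Cohen, and X. Xu, "Anytime backtrack unimodal bandits and applications to cloud computing," in *IFIP Networking Conference*, 2020.

[2] E. Even-Dar, S. Mannor, and Y. Mansour, "PAC bounds for multi-armed bandit and Markov decision processes," in *COLT*, pp. 255–270, 2002.

[3] J. Kiefer, "Sequential minimax search for a maximum," *Proceedings of the American Mathematical Society*, vol. 4, no. 3, pp. 502–506, 1953.

[4] J. Y. Yu and S. Mannor, "Unimodal bandits," in *ICML*, pp. 41–48, 2011.

[5] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing*, vol. 23, no. 5, pp. 1001–1018, 1994.

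[6] S. Vakili, S. Salgia, and Q. Zhao, "Stochastic gradient descent on a tree: an adaptive and robust approach to stochastic convex optimization," arXiv:1901.05947, 2019.

[7] R. E. Tarjan, "Amortized computational complexity," *SIAM Journal on Algebraic and Discrete Methods*, vol. 6, no. 2, pp. 306–318, 1985.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
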